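# A direct proof of the reduction of ball-valued set optimization problems to multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Gerlach showed that a set optimization problem whose values are closed Euclidean balls in $\mathbb{R}^m$, compared by the set less order relation for the cone $\mathbb{R}^m_+$, has the same solutions as a multiobjective problem with $2m$ objectives. Their proof rests on a characterization of set relations by supporting hyperplanes. We prove the theorem in a few lines from the definitions, by pairing points which have the same relative position in two balls. The proof needs no separation theorem, dual cone or auxiliary ordering cone. For polyhedral ordering cones the argument also applies to translated nonnegative multiples of any fixed nonempty bounded set, convex or not.

**Key Words:** Set optimization, Set less order relation, Ball-valued maps, Multiobjective optimization, Test instances

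**Mathematics subject classifications (MSC 2010):** 49J53, 54C60, 90C29

## 1 Introduction

In the set approach to set optimization, two feasible points are compared by comparing their entire image sets. Even one such comparison can be expensive, so it is useful to know when finitely many real numbers decide it. In that case solvers from multiobjective optimization become applicable, and multiobjective problems with known solutions can be turned into set-valued test instances.

Jahn [6] characterized the set less order relation, under closedness and convexity assumptions, by the infima and suprema of all functionals from the dual cone. In general this gives infinitely many objectives. Eichfelder and Gerlach [2] identified classes for which finitely many suffice. Their main result [2, Theorem 3.22] states that, for the set less order relation w.r.t. $\mathbb{R}^m_+$, minimizing the Euclidean ball with center $c(x)\in\mathbb{R}^m$ and radius $r(x)\ge 0$ is equivalent to minimizing the $2m$ functions $c_i(x)\pm r(x)$. Later work includes a vectorization scheme for nonconvex problems with the l-less order relation [3] and an application of the box-valued case of [2] to robust learning [4].

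The only proof of the theorem on balls known to us is the original one, which has four steps.

1. Jahn's characterization, a separation result, is combined with the support function of a ball. This gives one inequality for each unit vector of the dual cone [2, Lemmas 3.17 and 3.18].
2. These inequalities are reduced to those for the generators of the dual cone by an estimate for normalized convex combinations [2, Lemmas 3.19 and 3.20].
3. The result is expressed through an ordering cone in $\mathbb{R}^{m+1}$ [2, Theorem 3.21].
4. A transformation result for polyhedral cones leads to the componentwise ordering.

The proof below uses none of these steps. The set less order relation asks for a suitable partner for each point of two balls, and we simply write this partner down: $y^1+r_1h$ is paired with $y^2+r_2h$. The whole task of step 1 and step 2 then shrinks to the inequality $|h_i|\le 1$.

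The ingredients have precedents. Our necessity argument is the elementary half of [6, Theorem 2.1], specialized to coordinates. Pairing points with a common parameter occurs in the proof of [2, Lemma 3.7(i)] for multiples of a subset of the ordering cone, and it corresponds to the scenario-wise comparison used in robust multiobjective optimization [1]. What we add is the observation that, for balls, this one pairing works whenever the set less order relation holds at all.

Section 2 fixes the notation. Section 3.1 contains the complete proof of the theorem, and Section 3.2 extends it to other shapes and cones. Section 4 draws a consequence for test instances.

## 2 Basics of vector and set optimization

Let $Y$ be a real linear space and $C\subset Y$ a convex cone. We write $y^1\le_C y^2$ if $y^2-y^1\in C$. For nonempty sets $A,B\subset Y$ we use the l-less, the u-less and the set less order relation (see [2, 6] and the references there):

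(a) $A\preccurlyeq^l_C B$ if for each $b\in B$ there is an $a\in A$ with $a\le_C b$,

(b) $A\preccurlyeq^u_C B$ if for each $a\in A$ there is a $b\in B$ with $a\le_C b$,

(c) $A\preccurlyeq^s_C B$ if both (a) and (b) hold.

If $C$ is a nonnegative orthant, we omit the index $C$.

Let $S$ be a nonempty set. For a map $f\colon S\to Y$, a point $\bar x\in S$ is an *efficient solution* of $\min_{x\in S}f(x)$ w.r.t. $C$ if

$$f(x)\le_C f(\bar x),\ x\in S\ \Longrightarrow\ f(\bar x)\le_C f(x). \tag{1}$$

For a map $F\colon S\rightrightarrows Y$ with nonempty values, $\bar x\in S$ is a *minimal solution* of $\min_{x\in S}F(x)$ w.r.t. $\preccurlyeq^s_C$ if

$$F(x)\preccurlyeq^s_C F(\bar x),\ x\in S\ \Longrightarrow\ F(\bar x)\preccurlyeq^s_C F(x). \tag{2}$$

These are the solution concepts of [2].

We denote the $i$-th unit vector of $\mathbb{R}^m$ by $e^i$, the all-one vector by $1_m$, the identity matrix by $I_m$, and the closed Euclidean unit ball by $\mathcal{B}$. The closed ball with center $y$ and radius $r\ge0$ is $\{y\}+r\mathcal{B}$. The only property of $\mathcal{B}$ that we need is

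$$\{\pm e^1,\dots,\pm e^m\}\subset\mathcal{B}\subset[-1,1]^m. \tag{3}$$

## 3 Reduction to multiobjective optimization problems

### 3.1 Ball-valued maps

We begin with the comparison of two balls.

**Lemma 3.1.** *Let $y^1,y^2\in\mathbb{R}^m$, $r_1,r_2\in\mathbb{R}_+$, $A:=\{y^1\}+r_1\mathcal{B}$ and $B:=\{y^2\}+r_2\mathcal{B}$. The following statements are equivalent:*

*(i) $A\preccurlyeq^s B$.*

*(ii) $y^1+r_11_m\le y^2+r_21_m$ and $y^1-r_11_m\le y^2-r_21_m$.*

*(iii) $y^1+r_1h\le y^2+r_2h$ for all $h\in\mathcal{B}$.*

*Proof.* (i) ⇒ (ii). Fix $i\in\{1,\dots,m\}$. The point $y^1+r_1e^i\in A$ lies below some $b\in B$, and the point $y^2-r_2e^i\in B$ lies above some $a\in A$. By (3),

$$y^1_i+r_1\le b_i\le y^2_i+r_2\qquad\text{and}\qquad y^1_i-r_1\le a_i\le y^2_i-r_2 .$$

(ii) ⇒ (iii). For all $h\in\mathcal{B}$ and all $i$, statement (ii) and $|h_i|\le1$ give

$$y^2_i-y^1_i\ \ge\ |r_1-r_2|\ \ge\ (r_1-r_2)h_i .$$

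(iii) ⇒ (i). As $h$ runs through $\mathcal{B}$, the left-hand side of (iii) runs through $A$ and the right-hand side through $B$. So every point of $A$ lies below a point of $B$, and every point of $B$ lies above a point of $A$. □

This yields the theorem of Eichfelder and Gerlach. They state it for $S\subset\mathbb{R}^n$, but the nature of $S$ plays no role.

**Theorem 3.2** ([2, Theorem 3.22])**.** *Let $S$ be a nonempty set, let $c\colon S\to\mathbb{R}^m$ and $r\colon S\to\mathbb{R}_+$ be arbitrary maps, and put*

$$F(x):=\{c(x)\}+r(x)\mathcal{B},\qquad f(x):=\begin{pmatrix}I_m&1_m\\ I_m&-1_m\end{pmatrix}\begin{pmatrix}c(x)\\ r(x)\end{pmatrix}=\begin{pmatrix}c(x)+r(x)1_m\\ c(x)-r(x)1_m\end{pmatrix}.$$

*Then $\bar x\in S$ is a minimal solution of $\min_{x\in S}F(x)$ w.r.t. $\preccurlyeq^s_{\mathbb{R}^m_+}$ if and only if it is an efficient solution of $\min_{x\in S}f(x)$ w.r.t. $\mathbb{R}^{2m}_+$.*

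*Proof.* By the equivalence of (i) and (ii) in Lemma 3.1,

$$F(x)\preccurlyeq^s F(x')\iff f(x)\le f(x')\qquad\text{for all }x,x'\in S. \tag{4}$$

Hence (1) and (2) are the same condition on $\bar x$. □

The proof of the main result is now complete. The remainder of the paper is not needed for it.

**Remark 3.3.** Statement (ii) of Lemma 3.1 says that $(y^2-y^1,\,r_2-r_1)$ belongs to the cone

$$C^{m+1}:=\{z\in\mathbb{R}^{m+1}\mid z_i\ge|z_{m+1}|\text{ for } i=1,\dots,m\}.$$

So the minimal solutions are also the efficient solutions of $\min_{x\in S}(c(x),r(x))$ w.r.t. $C^{m+1}$, which is [2, Theorem 3.21].

The pairing depends on the common shape of the two sets and on both halves of the set less order relation.

**Example 3.4.** The segments $A:=\operatorname{conv}\{(0,0),(1,1)\}$ and $B:=\operatorname{conv}\{(0,1),(1,0)\}$ have the same minimum and maximum in each coordinate. Yet $A\preccurlyeq^s B$ fails, as no point of $B$ lies above $(1,1)$. Thus coordinate extrema do not decide the comparison of sets of different shapes.

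For $m=1$, the balls $A:=[-1,1]$ and $B:=\{0\}$ satisfy $A\preccurlyeq^l B$, but Lemma 3.1(iii) fails for $h=1$. Thus the l-less order relation alone does not imply (iii).

### 3.2 Maps based on scaled copies of a fixed set

The same three implications work for other shapes and cones. Let $Y$ be a real linear space, let $L$ be a nonempty set of linear functionals on $Y$, and let

$$C:=\{y\in Y\mid \ell(y)\ge0\text{ for all }\ell\in L\}. \tag{5}$$

Let $H\subset Y$ be a nonempty set such that

$$\alpha_\ell:=\inf_{h\in H}\ell(h)\quad\text{and}\quad\beta_\ell:=\sup_{h\in H}\ell(h)\quad\text{are finite for all }\ell\in L. \tag{6}$$

The set $H$ need not be convex or closed.

**Lemma 3.5.** *Assume (5) and (6). Let $y^1,y^2\in Y$, $r_1,r_2\in\mathbb{R}_+$, $A:=\{y^1\}+r_1H$ and $B:=\{y^2\}+r_2H$. The following statements are equivalent:*

*(i) $A\preccurlyeq^s_C B$.*

*(ii) $\ell(y^1)+r_1t\le\ell(y^2)+r_2t$ for all $\ell\in L$ and $t\in\{\alpha_\ell,\beta_\ell\}$.*

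*(iii) $y^1+r_1h\le_C y^2+r_2h$ for all $h\in H$.*

*Proof.* (i) ⇒ (ii). For $\ell\in L$, the inequality $a\le_C b$ implies $\ell(a)\le\ell(b)$. Hence $A\preccurlyeq^l_C B$ gives $\inf\ell(A)\le\inf\ell(B)$, and $A\preccurlyeq^u_C B$ gives $\sup\ell(A)\le\sup\ell(B)$. As $r_1,r_2\ge0$, these are the inequalities for $t=\alpha_\ell$ and $t=\beta_\ell$.

(ii) ⇒ (iii). Let $h\in H$ and $\ell\in L$. The inequality in (ii) is affine in $t$, so it holds on all of $[\alpha_\ell,\beta_\ell]$, and in particular for $t=\ell(h)$. Now (5) gives (iii).

(iii) ⇒ (i). As $h$ runs through $H$, the two sides of (iii) run through $A$ and $B$, respectively. □

**Theorem 3.6.** *Assume (5) and (6) with a finite set $L$ of $k$ functionals. Let $S$ be a nonempty set, $c\colon S\to Y$, $r\colon S\to\mathbb{R}_+$ and $F(x):=\{c(x)\}+r(x)H$. Let $f\colon S\to\mathbb{R}^{2k}$ have the components*

$$\ell(c(x))+\beta_\ell\, r(x)\quad\text{and}\quad\ell(c(x))+\alpha_\ell\, r(x),\qquad\ell\in L.$$

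*Then the minimal solutions of $\min_{x\in S}F(x)$ w.r.t. $\preccurlyeq^s_C$ are exactly the efficient solutions of $\min_{x\in S}f(x)$ w.r.t. $\mathbb{R}^{2k}_+$.*

*Proof.* By Lemma 3.5, $F(x)\preccurlyeq^s_C F(x')$ is equivalent to $f(x)\le f(x')$ for all $x,x'\in S$. So (1) and (2) coincide. □

**Remark 3.7.** Lemma 3.5 contains the Hilbert space result [2, Lemma 3.19]. There $C$ is a closed convex cone whose dual cone is generated by unit vectors $\ell^1,\dots,\ell^k$. A closed convex cone consists precisely of the points on which all elements of its dual cone are nonnegative [5, Lemma 3.21(a)]. Hence (5) holds with $L=\{\ell^1,\dots,\ell^k\}$. If $H$ is the closed unit ball, then $\alpha_\ell=-1$ and $\beta_\ell=1$ for all $\ell\in L$, and (ii) becomes $\langle\ell^i,y^2-y^1\rangle\ge|r_2-r_1|$ for $i=1,\dots,k$.

## 4 Implication for test instances

The test instances of [2, Section 4] rest on [2, Lemma 4.1], which is derived there with the help of a theorem on combining objectives. It also follows directly from (4). Moreover, since Section 3.1 uses only (3), the ball can be replaced by other sets.

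**Corollary 4.1.** *Let $\{\pm e^1,\dots,\pm e^m\}\subset H\subset[-1,1]^m$. Let $S$ be a nonempty set, $g\colon S\to\mathbb{R}^m$, $M\in\mathbb{R}^{m\times m}$ and $\varrho\in\mathbb{R}^m$. Assume that $\varrho^\top g(x)\ge0$ for all $x\in S$ and that*

$$\bar M:=\begin{pmatrix}M+1_m\varrho^\top\\ M-1_m\varrho^\top\end{pmatrix}\quad\text{satisfies}\quad\{z\in\mathbb{R}^m\mid\bar Mz\ge0\}=\mathbb{R}^m_+ .$$

*Put $F(x):=\{Mg(x)\}+(\varrho^\top g(x))H$. Then the minimal solutions of $\min_{x\in S}F(x)$ w.r.t. $\preccurlyeq^s_{\mathbb{R}^m_+}$ are exactly the efficient solutions of $\min_{x\in S}g(x)$ w.r.t. $\mathbb{R}^m_+$.*

*Proof.* The set $H$ satisfies (3), so (4) holds with $H$ in place of $\mathcal{B}$ and with $f=\bar Mg$. Thus, for all $x,x'\in S$,

$$F(x)\preccurlyeq^s F(x')\iff\bar M\big(g(x')-g(x)\big)\ge0\iff g(x)\le g(x').$$

Again (1) and (2) coincide. □

In particular, the six test instances of [2] keep their sets of minimal solutions if the unit disc is replaced by the unit circle, by the square $[-1,1]^2$, or by the four points $\pm e^1,\pm e^2$. This provides instances with nonconvex or finite values and known solutions.
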